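# Markov dimension of the likelihood for self-similar and sub-fractional Vasicek models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exact theory of maximum likelihood estimation for the fractional Vasicek model rests on a two-dimensional Markov representation of the likelihood, driven by the fundamental semimartingale. Among continuous, purely non-deterministic, self-similar Gaussian noises of index $H\in(0,1)$, we find all those which admit such a representation in some finite dimension. Their Lamperti spectral densities are explicit quotients of Gamma functions. The sub-fractional Brownian motion with $H\neq\frac12$ is not among them, even if nonlinear recursions are allowed. For this noise and positive mean reversion, the best linear model with $n$ states approximates the law of the transformed observations on $[0,T]$ with relative entropy $e^{-(2\pi+o(1))n}\log T$, uniformly in $T\ge2$. The number of states needed for a fixed accuracy is therefore asymptotic to $(2\pi)^{-1}\log\log T$.

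**Keywords and phrases:** Vasicek model; sub-fractional Brownian motion; self-similar Gaussian process; maximum likelihood estimation; Markov realization; Hankel operator.

**MSC 2020:** Primary 62M09, Secondary 60G22, 60G18, 47B35.

## 1 Introduction

The interest rate model of Vasicek [28], with a Gaussian noise $G$ in place of the Brownian motion, is
$$dX_t=(\alpha-\beta X_t)\,dt+dG_t,\qquad X_0=x_0. \tag{1.1}$$
Its likelihood is expressed through a semimartingale $Z$, which is a linear transform of $X$, and a process $P_H$, which is a linear transform of $Z$. When $G$ is a fractional Brownian motion (fBm), Kleptsyna and Le Breton [18] discovered that
$$P_H(t)=x_0+\mathrm{const}\cdot\int_0^t\big(t^{2H-1}+s^{2H-1}\big)\,dZ_s. \tag{1.2}$$
Two state variables thus suffice, although the noise has infinite memory. Riccati equations then give the Laplace transform of the observed information in terms of Bessel functions. Brouste and Kleptsyna [8] used this structure to prove asymptotic normality, and Bercu et al. [5] used it for sharp large deviations. Lohvinenko and Ralchenko [19,20] built the theory of the fractional Vasicek model on it. Chigansky and Kleptsyna [11] found a two-term formula for the mixed fBm. Brouste et al. [7] treated an analogue in discrete time.

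Bojdecki et al. [6] introduced the sub-fractional Brownian motion (sub-fBm), which is self-similar but has non-stationary increments. Prakasa Rao [23] derived the maximum likelihood estimators (MLE) for (1.1) with this noise. He remarked that the complicated kernel prevents the use of the methods of [19,20]. Cai et al. [9] also noted the difficulty and left the MLE for the mixed sub-fBm open. It is natural to ask whether a formula such as (1.2) has merely been missed, and for which noises one exists.

We answer these questions as follows.

1. For sub-fBm, the kernel replacing that of (1.2) is a Legendre function (Theorem 2.2).
2. A continuous, purely non-deterministic, self-similar noise of index $H\in(0,1)$ has an $n$-term formula exactly when its Lamperti spectral density is a Gamma quotient of a prescribed form (Theorem 4.2). Nonlinear recursions driven by $Z$ give no further examples. Under an analyticity condition, we also compute the number of terms from the covariance without assuming self-similarity (Theorem 4.3).
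3. For sub-fBm with $H\ne\frac12$, no finite-dimensional recursion driven by $Z$ computes the MLE, and the Laplace transform has no formula of Bessel type (Theorem 4.5).
4. For this noise and $\beta>0$, the best linear model with $n$ states has relative entropy $e^{-(2\pi+o(1))n}\log T$ (Theorem 5.3). The constant $2\pi$ is the same for every $H\neq\frac12$.

These questions differ from the Markovian approximation of the noise itself. That problem was studied for the fractional kernel by Bayer and Breneis [3], and for the weighted sub-fBm by Ramirez-Gonzalez and Cuba [24]. The noise is infinite-dimensional already for fBm, where the likelihood is not. Our non-existence results are closer in spirit to those of Chaleyat-Maurel and Michel [10] for nonlinear filters.

## 2 Sub-fractional Brownian motion

We first describe the noises to be considered. Let $G$ be a centered Gaussian process with continuous paths, and write $Vf(t)=\int_0^tf(s)ds$. We call $G$ *admissible* if it satisfies the following two conditions.

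**(A1)** $G_t=\int_0^t\nu(t,s)dW_s$ for a standard Brownian motion $W$. For every $T$, the functions $\nu_t=\nu(t,\cdot)1_{(0,t)}$, $t\le T$, span a dense subspace of $L^2(0,T)$.

Under (A1), the operator $Nf(t)=\langle\nu_t,f\rangle$ maps $L^2(0,T)$ isometrically onto the Cameron–Martin space $\mathcal H_T$ of $G$.

**(A2)** There are a function $g$ and an operator $Kf(t)=\int_0^tk(t,s)f(s)ds$, with $g$ and $k$ square integrable on bounded sets, such that
$$Ng(t)=t,\qquad VN=NK. \tag{2.1}$$

Condition (A2) says that the function $t$ and almost every path of $VG$ lie in $\mathcal H_T$. Indeed, $N^{-1}VG$ is then an adapted Gaussian element of $L^2(0,T)$ which is linear in $W$, so it has the form $\int_0^tk(t,s)dW_s$. This is the setting in which Girsanov's theorem is applied in [11,18,23]. The second identity in (2.1) is equivalent to
$$K^*\nu_t=\int_0^t\nu_u\,du. \tag{2.2}$$

By a *self-similar noise* we mean a non-zero, continuous, centered Gaussian process, self-similar of index $H\in(0,1)$, whose stationary Lamperti transform $e^{-Hu}G(e^u)$ is purely non-deterministic. The Mellin transform
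$$\hat F(z)=\int_0^1F(x)x^{z-\frac12}dx$$
maps $L^2(0,1)$ isometrically onto the Hardy space $\mathbb H^2$ of the half-plane $\operatorname{Re}z>0$. By the canonical moving average representation (cf. Yazigi [29]), a self-similar noise satisfies (A1) with $\nu(t,s)=t^{H-1/2}F(s/t)$, where $F$ is real and $a=\hat F$ is an outer function. The Lamperti transform has spectral density $f(\xi)=|a(i\xi)|^2/2\pi$.

Since $Nt^{z-1/2}=a(z)t^{z+H}$, we have $g(t)=t^{1/2-H}/a(1-H)$. If $k$ exists, it is unique and hence invariant under scaling. We then write $k(t,s)=k(s/t)$, so that $Kt^{z-1/2}=\hat k(z)t^{z+1/2}$. Testing (2.1) on powers shows that a self-similar noise is admissible if and only if
$$m(z)=\frac{a(z)}{(z+H+1)\,a(z+1)} \tag{2.3}$$
belongs to $\mathbb H^2$. In that case $\hat k=m$.

The sub-fBm $\zeta^H$ is the self-similar noise with covariance
$$s^{2H}+t^{2H}-\tfrac12\big[(s+t)^{2H}+|t-s|^{2H}\big].$$
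Dzhaparidze and van Zanten [12] obtained the following representation (cf. Tudor [26]).

**Theorem 2.1:** *For $0<H<1$, the process $\zeta^H$ has the law of $\int_0^t\nu(t,s)dW_s$, where, for a constant $C_H>0$,*
$$\nu(t,s)=C_H\,s^{\frac32-H}\Big[\frac{(t^2-s^2)^{H-\frac12}}{t}+\int_s^t\frac{(x^2-s^2)^{H-\frac12}}{x^2}\,dx\Big].$$

We now compute $k$. Let $\mathsf P_\lambda$ denote the Legendre function of the first kind.

**Theorem 2.2:** *The sub-fBm is admissible for every $H\in(0,1)$, and the following hold.*

*(i) The kernel and its Mellin transform are*
$$k(t,s)=\mathsf P_{\frac12-H}\Big(\frac{s^2+t^2}{2st}\Big),\qquad m(z)=\frac{\Gamma(\frac{z+H}2)\,\Gamma(\frac{z+2-H}2)}{2\,\Gamma(\frac{z+1+H}2)\,\Gamma(\frac{z+3-H}2)}. \tag{2.4}$$

*(ii) Let $H\ne\frac12$ and $z_j^\pm=2j+1\pm H$. For $0<x<1$, we have $k(x)=c_0x^{H-1/2}+k_1(x)$, where $c_0=\Gamma(1-H)/(\sqrt\pi\,\Gamma(\frac32-H))$ and*
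$$k_1(x)=\frac{2\cot\pi H}{\pi}\sum_{j\ge0}\Big[m(z_j^-)x^{z_j^-+\frac12}-m(z_j^+)x^{z_j^++\frac12}\Big]. \tag{2.5}$$

*(iii) On $L^2(0,T)$ we have $K=U^{-1}VU$, where $\|U\|$ and $\|U^{-1}\|$ do not depend on $T$, and $Ug$ is a fixed multiple of $g$.*

**Proof:** Integrating the kernel of Theorem 2.1 against $s^{z-1/2}$, by Fubini's theorem and the beta integral, gives
$$a(z)=C_H\Gamma(H+\tfrac12)\,\frac{\Gamma(\frac{z+2-H}2)}{(z+H)\,\Gamma(\frac{z+1+H}2)}.$$
On $\operatorname{Re}z\ge0$ this function is analytic, has no zeros, and is comparable in modulus to $(1+|z|)^{-H-1/2}$. Hence it is outer, and (2.3) gives the stated $m$.

Put $h=H-\frac12$ and $k(x)=x^h\,{}_2F_1(\frac12,h;1;1-x^2)$. With $\rho=(z+H)/2$, termwise integration and Gauss's summation formula give
$$\hat k(z)=\frac1{2\rho}\,{}_2F_1(\tfrac12,h;\rho+1;1)=\frac{\Gamma(\rho)\Gamma(\rho+\frac12-h)}{2\,\Gamma(\rho+\frac12)\Gamma(\rho+1-h)}=m(z).$$
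By Euler's integral,
$$k(x)=\frac2\pi\int_0^{\pi/2}\big(x^{-1}\cos^2\vartheta+x\sin^2\vartheta\big)^{-h}d\vartheta. \tag{2.6}$$
This is Laplace's integral for $\mathsf P_{-h}((x+x^{-1})/2)$, which proves (i).

Part (ii) is the connection formula between the hypergeometric series in $1-x^2$ and those in $x^2$. The coefficients are simplified by $\Gamma(y)\Gamma(1-y)=\pi/\sin\pi y$.

For (iii), let $\upsilon(z)=a(z)\Gamma(z+H+1)/\Gamma(z+\frac12)$. Both $\upsilon$ and $1/\upsilon$ are bounded and analytic on $\operatorname{Re}z>0$. Define $U$ on $L^2(0,1)$ by $\widehat{U^*F}=\upsilon\hat F$, and transfer it to $L^2(0,T)$ by scaling. Then $Ut^{z-1/2}=\upsilon(z)t^{z-1/2}$. Since
$$m(z)=\frac{\upsilon(z)}{(z+\frac12)\,\upsilon(z+1)},$$
the operators $K$ and $U^{-1}VU$ agree on powers, and hence everywhere. ∎

## 3 Vasicek model

Let $G$ be admissible, let $\theta=(\alpha,\beta)$, and put $\alpha_0=\alpha-\beta x_0$. Consider the equation
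$$dY_t=(\alpha_0g(t)-\beta Q_t)\,dt+dW_t,\qquad Q_t=\int_0^tk(t,s)\,dY_s,\qquad Y_0=0. \tag{3.1}$$
A linear equation of this kind has a unique solution, and its law $P_\theta^T$ on $[0,T]$ is equivalent to the Wiener measure $P_0^T$ (Hitsuda [15]). For $F\in L^2(0,T)$,
$$\int_0^TF\,dY=\int_0^T\big[(I+\beta K^*)^{-1}F\big]\,(dW+\alpha_0g\,dt). \tag{3.2}$$

By (2.1) and (2.2), the process $X_t=x_0+\int_0^t\nu(t,s)dY_s$ solves (1.1). By (A1) and the equivalence of the laws, $Y$ is a parameter-free transform of $X$ with the same filtration. The likelihood is
$$\frac{dP_\theta^T}{dP_0^T}=\exp\Big[\int_0^T(\alpha_0g-\beta Q)\,dY-\frac12\int_0^T(\alpha_0g-\beta Q)^2dt\Big]. \tag{3.3}$$
In the notation of [23], $dZ=g\,dY$ and $P_H=x_0+Q/g$.

Define the *dimension* $d(G)\le\infty$ as the least $n$ such that
$$k(t,s)=\sum_{i=1}^na_i(t)b_i(s)\quad\text{for almost all }s<t, \tag{3.4}$$
with real $a_i\in L^2_{\rm loc}(0,\infty)$ and $b_i\in L^2_{\rm loc}[0,\infty)$. Then $Q_t=\sum a_i(t)\xi_t^i$, where the states $\xi^i_t=\int_0^tb_i\,dY$ form a Markov process. Formula (1.2) is the case $n=2$.

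For $0<t_0<t_1$, let $r(t_0,t_1)$ be the rank of the kernel $k$ on $(t_0,t_1)\times(0,t_0)$. Clearly $r(t_0,t_1)\le d(G)$.

**Maximum likelihood estimation:** Put
$$w_t=\int_0^tg^2ds,\qquad c_t=\frac1{w_t}\int_0^tgQ\,ds,\qquad \bar Q_t=Q_t-c_tg(t),\qquad J_t=\int_0^tQ^2ds-w_tc_t^2.$$
Almost surely $J_t>0$ for $t>0$, since otherwise $X$ would be constant on $[0,t]$. Maximizing (3.3) over $\theta\in\mathbb R^2$ gives the estimator of [23, Theorem 3.3],
$$\tilde\beta_t=-\frac1{J_t}\Big(\int_0^tQ\,dY-c_t\int_0^tg\,dY\Big). \tag{3.5}$$

We say that the MLE has a *recursion of dimension $n$* on $[t_0,t_1]$ if $\tilde\beta_t=\Phi(\xi_t)$ on this interval, where
$$d\xi_t=A(t,\xi_t)\,dt+B(t,\xi_t)\,dY_t.$$
Here $\xi$ is a continuous adapted process in an open set $O\subset\mathbb R^n$, and $\Phi\in C^2(O)$. On each compact subset of $O$, the supremum norms and Lipschitz constants of $A(t,\cdot)$ and $B(t,\cdot)$ are to be at most $\ell(t)^2$ and $\ell(t)$ respectively, for some $\ell\in L^2(t_0,t_1)$. The initial value $\xi_{t_0}$ may be any measurable function of the past.

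**Theorem 3.1:** *Let $G$ be admissible. If the MLE has a recursion of dimension $n$ on $[t_0,t_1]$, then $r(t_0,t_1)\le n+2$. If $d(G)<\infty$, then the MLE has a recursion of dimension $d(G)+5$ on every such interval.*

**Proof:** For the second assertion, adjoin $\int g\,dY$, $\int Q\,dY$, $\int g^2$, $\int gQ$ and $\int Q^2$ to the states $\xi^i$.

For the first, work under $P_0$. Differentiation gives $c'=g\bar Q/w$ and $J'=\bar Q^2$. The martingale part of (3.5) is $-\int(\bar Q/J)\,dY$. Itô's formula therefore yields $\bar Q_t/J_t=\eta(t,\xi_t)$ almost everywhere, where $\eta=-\nabla\Phi\cdot B$. Consequently
$$\frac1{J_t}=\frac1{J_{t_0}}-\int_{t_0}^t\eta(s,\xi_s)^2ds,\qquad \bar Q_t=J_t\,\eta(t,\xi_t),\qquad Q_t=\bar Q_t+g(t)\Big(c_{t_0}+\int_{t_0}^t\frac{g\bar Q}{w}ds\Big). \tag{3.6}$$

Choose a compact subset of $O$ in which $\xi$ stays on an event $\Omega_0$ of positive probability. Multiply $A$, $B$ and $\eta$ by a smooth cut-off equal to one near this set. Let $\xi^x$ solve the modified equation with $\xi^x_{t_0}=x$. The Burkholder–Davis–Gundy and Gronwall inequalities give
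$$E\sup_t|\xi_t^x-\xi_t^y|^p\le C_p|x-y|^p,\qquad p\ge2.$$
By Kolmogorov's criterion, $x\mapsto\xi^x$ has a version which is locally Hölder of every order below one. It depends only on the increments of $Y$ after $t_0$. On $\Omega_0$ we have $\xi=\xi^x$ with $x=\xi_{t_0}$.

Fix these increments. Then (3.6) defines a map $(x,J_{t_0},c_{t_0})\mapsto Q\in L^2(t_0,t_1)$ on an open subset of $\mathbb R^{n+2}$. This map is locally Hölder of every order below one, so its range has Hausdorff dimension at most $n+2$.

Now $Q_t=Q_t^-+\int_{t_0}^tk(t,s)dY_s$, where $Q^-_t=\int_0^{t_0}k(t,s)dY_s$ is independent of the fixed increments. By Fubini's theorem, $Q^-$ lies with positive probability in a deterministic $\sigma$-compact set of Hausdorff dimension at most $n+2$. But $Q^-$ is Gaussian with covariance of rank $r(t_0,t_1)$. If this rank exceeded $n+2$, some linear image of $Q^-$ in $\mathbb R^{n+3}$ would have a density. This is a contradiction. ∎

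## 4 Noises of finite dimension

An *exponential polynomial of order at most $n$* is a solution of a non-zero homogeneous linear differential equation with constant coefficients and of order at most $n$. We need a local form of Kronecker's theorem.

**Lemma 4.1:** *Let $\kappa\in L^1_{\rm loc}(0,\infty)$ and $L>0$. The kernel $\kappa(u+v)$ has rank at most $n$ on $(0,\infty)\times(0,L)$ if and only if $\kappa$ is almost everywhere an exponential polynomial of order at most $n$.*

**Proof:** The translates of such a polynomial span at most $n$ dimensions. Conversely, apply the kernel to $\varphi,\varphi',\dots,\varphi^{(n)}$, where $\varphi\in C_c^\infty(0,L)$. The images are linearly dependent. Hence $\int\kappa(u+v)\varphi(v)dv$ solves an equation of order at most $n$, whose coefficient vector we normalize to length one. Let $\varphi$ tend to the unit mass at zero, along a sequence for which these vectors converge. Then $\kappa$ solves the limiting equation in the sense of distributions. ∎

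**Theorem 4.2:** *A self-similar noise of index $H$ is admissible with $d(G)=n<\infty$ if and only if its Lamperti spectral density is*
$$f(\xi)=C\left|\frac{\prod_{j=1}^n\Gamma(p_j+i\xi)}{\Gamma(H+1+i\xi)\prod_{l=1}^{n-1}\Gamma(q_l+i\xi)}\right|^2. \tag{4.1}$$
*Here $C>0$, each of the lists $(p_j)$ and $(q_l)$ is invariant under complex conjugation, $\operatorname{Re}p_j>0$, $\operatorname{Re}q_l\ge0$, and $p_j\neq q_l$ for all $j,l$. In this case*
$$\hat k(z)=\prod_{l=1}^{n-1}(z+q_l)\Big/\prod_{j=1}^n(z+p_j). \tag{4.2}$$
*Every such choice with $\sum p_j-\sum q_l<H+\frac12$ occurs. For every other admissible self-similar noise, the MLE has no finite-dimensional recursion on any interval.*

**Proof:** Suppose that $G$ is admissible and $r(t_0,t_1)=n<\infty$ for some interval. Substitute $s=t_0e^{-u}$ and $t=t_0e^v$. By Lemma 4.1, $k(e^{-u})$ is an exponential polynomial of exact order $n$. Thus $k(x)$ is a combination of functions $x^\mu(\log x)^j$, with $\operatorname{Re}\mu>-\frac12$ because $k\in L^2(0,1)$. It follows that $d(G)=n$ and that $m=\hat k$ is rational of degree $n$.

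Since $a$ is outer, $\log|a|$ is the Poisson integral of its boundary values. Hence
$$\log|a(x)|=o(x)\quad(x\to\infty),\qquad \log|a(x+iy)|=O(1+y^2)\quad(1\le x\le2). \tag{4.3}$$
By (2.3), the ratio $a(x+1)/a(x)$ is rational, and it is positive for $x>0$. So it is asymptotic to $cx^j$ for some $c>0$ and some integer $j$. Multiplying these ratios over the positive integers and using the first part of (4.3) gives $j=0$ and $c=1$. Therefore $zm(z)\to1$.

The function $m$ belongs to $\mathbb H^2$, is real on the real axis, and has no zeros in $\operatorname{Re}z>0$. Hence its reduced form is (4.2), with the stated restrictions. Put
$$a_0(z)=\frac{\prod_j\Gamma(z+p_j)}{\Gamma(z+H+1)\prod_l\Gamma(z+q_l)}.$$
Both $a$ and $a_0$ satisfy (2.3). Thus $\log|a/a_0|$ has period one and extends to a harmonic function on the plane. By (4.3) and Stirling's formula it has polynomial growth, so it is a polynomial. Being periodic in $x$ and harmonic, it is affine in $y$. It is also even in $y$, so it is constant. This proves (4.1).

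Conversely, suppose that (4.1) holds. By Stirling's formula, $|a_0(z)|$ is comparable to $|z|^{\sum p_j-\sum q_l-H-1}$ at infinity in the closed right half-plane. So $f$ is integrable exactly under the stated inequality. The function $a_0$ is analytic across the imaginary axis and has no zeros to the right of it. It is therefore outer, and $a$ is a constant multiple of $a_0$. Now (2.3) gives (4.2), which belongs to $\mathbb H^2$. Hence $G$ is admissible and $d(G)=n$.

Every integrable density (4.1) has a finite moment of some positive order. It thus defines a continuous stationary Gaussian process, whose inverse Lamperti transform is a self-similar noise. The last assertion follows from Theorem 3.1 and the first part of this proof. ∎

**Remarks:** The noises with $n=1$ are the multiples of $\int_0^t(t-s)^{H-p}s^{p-1/2}dW_s$. The fBm with $H\neq\frac12$ has $n=2$, $(p_1,p_2)=(H,1-H)$ and $q_1=\frac12$ (cf. Nuzman and Poor [21] for its spectral factor). Formula (4.2) then gives (1.2).

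We now drop self-similarity. For the covariance $R$ of $G$, put
$$\Delta(s,t)=\int_0^sR(u,t)\,du+\int_0^tR(s,u)\,du.$$
The inequality in the next theorem uses the displacement rank idea of Kailath et al. [16]. The converse is analogous to the theorem of Faber and Manteuffel [13] on short recurrences.

**Theorem 4.3:** *For every admissible noise, $d(G)\le\operatorname{rank}\Delta$. Suppose also that, for every $T$, the map $s\mapsto\Delta(s,\cdot)$ is real analytic from $(0,T)$ into $\mathcal H_T$. Then*
$$d(G)=\sup_{t_0<t_1}r(t_0,t_1)=\operatorname{rank}\Delta.$$

**Proof:** Let $D=K+K^*$ on $L^2(0,T)$. By (2.2), $\Delta(s,t)=\langle D\nu_s,\nu_t\rangle$. By (A1), the rank of $D$ equals that of $\Delta$ on $[0,T]^2$. The kernel of $D$ equals $k$ below the diagonal, for every $T$. This gives the first assertion.

Suppose that $r(t_0,t_1)\le n$ for all intervals, and let $\Pi$ be the projection onto $L^2(t_0,T)$. For $s<t_0$, the vectors $\Pi D\nu_s=\Pi K\nu_s$ lie in a space of dimension at most $n$. Since $D\nu_s=N^{-1}\Delta(s,\cdot)$ is analytic in $s$, the vectors $\Pi D\nu_s$ lie in that space for all $s<T$. By (A1), $\operatorname{rank}\Pi D\le n$. Letting $t_0\downarrow0$ gives $\operatorname{rank}D\le n$. ∎

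If $G$ has stationary increments and variance $v(t)$, then $\Delta(s,t)=\frac12(sv(t)+tv(s))$. This explains the two-term formulas of [11,18]. Passing to the even part, which turns fBm into sub-fBm, has a very different effect.

**Corollary 4.4:** *Let $B$ be a two-sided centered Gaussian process with $B_0=0$, stationary increments, and variance $v$ analytic on $(0,\infty)$. Suppose that $G_t=(B_t+B_{-t})/\sqrt2$ is admissible, and that each $\mathcal H_T$ contains all $C^2$ functions vanishing at zero. Then $d(G)<\infty$ if and only if $v$ is an exponential polynomial on $(0,\infty)$.*

**Proof:** With $v_1=Vv$, a direct calculation gives
$$\Delta(s,t)=\big[v_1(t)+sv(t)\big]-\big[v_1(s+t)-v_1(s)-tv(s)\big].$$
The second bracket is analytic in $s$ with values in $C^2[0,T]$. By the closed graph theorem, it is also analytic with values in $\mathcal H_T$. The first bracket therefore lies in $\mathcal H_T$, and it is affine in $s$. So Theorem 4.3 applies. All terms except $v_1(s+t)$ have finite rank, and Lemma 4.1 completes the proof. ∎

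For example, the mixed sub-fBm with $H>\frac12$ satisfies (A1) by [9]. Its Cameron–Martin space is the sum of those of its two components, so the other hypotheses hold as well. Here $v(t)=t+t^{2H}$, and the dimension is infinite.

For sub-fBm we can also exclude a closed formula obtained by other means. Take $\alpha=x_0=0$, fix $T$, and let
$$\mathcal L(\beta,\mu)=E_{(0,\beta)}\exp\Big(-\frac\mu2\int_0^TQ_t^2\,dt\Big),\qquad \beta,\mu>0.$$
For fBm, the formula of [18] expresses $\mathcal L^{-2}$ through algebraic, exponential and Bessel functions. Call a function *holonomic* if it solves a non-zero homogeneous linear differential equation with polynomial coefficients.

**Theorem 4.5:** *Let $G=\zeta^H$ with $H\neq\frac12$.*

*(i) We have $d(G)=\infty$, and the MLE has no finite-dimensional recursion on any interval.*

*(ii) For no $\gamma>0$ is the function $\beta\mapsto\mathcal L(\beta,\gamma^2-\beta^2)^{-2}$ holonomic. In particular, $\mathcal L^{-2}$ is not a finite sum of products of algebraic functions of $(\beta,\mu)$ and of exponential, Bessel or hypergeometric functions, with fixed parameters, of algebraic arguments.*

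**Proof:** The function $m$ in (2.4) has poles at all the points $-H-2j$, $j\geq 0$, so it is not rational. Theorem 4.2 gives (i).

By (2.6), $k$ is smooth on $(0,\infty)$ and $k(x)=k(1/x)$. Hence $D=K+K^*$ has kernel $k(s/t)$ on the whole square $(0,T)^2$. In the variables $s=Te^{-u}$ and $t=Te^{-v}$, it is unitarily equivalent to the kernel $Te^{-(u+v)/2}k(e^{v-u})$. By Theorem 2.2(ii), each derivative of this kernel is $O(e^{-c(u+v)})$, where $c=\min(H,1-H)$. It is thus the restriction of a Schwartz function on $\mathbb R^2$, so its singular values decrease faster than every power. It has infinite rank by (i).

By (3.3) and the formula for the Laplace transform of a Gaussian quadratic form,
$$\mathcal L(\beta,\gamma^2-\beta^2)^{-2}=e^{-\beta\operatorname{tr}D}\det(I+\beta D+\gamma^2K^*K)=C\,e^{-\beta\operatorname{tr}D}\prod_j(1+\beta\delta_j).$$
Here $C=\det(I+\gamma^2K^*K)$, and the $\delta_j$ are the non-zero eigenvalues of $SDS$, where $S=(I+\gamma^2K^*K)^{-1/2}$. There are infinitely many $\delta_j$, and they decrease faster than every power. So the product is a transcendental entire function of order zero.

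By the Wiman–Valiron theory [27], a transcendental entire holonomic function has positive order. Holonomic functions are closed under sums, products and algebraic substitutions (Stanley [25]). Both assertions of (ii) follow. ∎

## 5 Alternate approach

Since no exact representation exists, we determine how well finite-dimensional models can approximate the sub-fractional one. Throughout this section $G=\zeta^H$ and $H\ne\frac12$.

For $0<L\le\infty$ and a function $\varphi$, let $\Gamma_\varphi^L:L^2(0,L)\to L^2(0,\infty)$ be the operator with kernel $\varphi(u+v)$. Let $s_1^L(\varphi)\ge s_2^L(\varphi)\ge\cdots$ be its singular values. We use two classical results.

**(Z)** Let $E,F$ be disjoint compact intervals whose complement in the Riemann sphere is conformally equivalent to $\{1<|w|<e^\lambda\}$. Let $\omega_n$ be the infimum of $\sup_E|\varrho|/\inf_F|\varrho|$ over rational functions $\varrho$ of degree at most $n$. Then $\omega_n^{1/n}\to e^{-\lambda}$ (Zolotarev; cf. Gonchar [14]).

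**(AAK)** If $\varphi$ is real and $\Gamma^\infty_\varphi$ is compact, there is a real, decaying exponential polynomial $\varphi_n$ of order at most $n$ such that $\|\Gamma^\infty_{\varphi-\varphi_n}\|=s^\infty_{n+1}(\varphi)$ (Adamyan et al. [1]; cf. Peller [22]).

Let $\lambda_L$ be the value of $\lambda$ for the pair $[0,1]$, $[-e^L,-1]$. It depends continuously on the cross-ratio of the endpoints. The case $L=\infty$ is the Teichmüller ring of modulus $\pi$ (Ahlfors [2, Chapter 4]). Thus
$$\lim_{L\to\infty}\lambda_L=\lambda_\infty=\pi. \tag{5.1}$$

**Lemma 5.1:** *Let $\ell_b(u)=\sinh(bu)/\sinh u$, where $0<b<1$. Then $n^{-1}\log s_n^L(\ell_b)\to-\lambda_L$ for $0<L\le\infty$.*

**Proof:** Let $\Pi_n(b)$ be the product of the first $n$ singular values. This is the norm of the $n$th exterior power, which is the integral operator on ordered $n$-tuples with kernel $\det[\ell_b(u_i+v_j)]$. We first show that
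$$\log\Pi_n(b)=-\tfrac12\lambda_Ln^2+o(n^2). \tag{5.2}$$

*The case $b=\frac12$.* The substitution $x=e^{-u}$, $y=-e^v$ turns the operator unitarily into the Cauchy kernel $1/(x-y)$. A real Möbius map preserves this kernel up to unitary equivalence. So we may assume that $x$ and $y$ range over disjoint compact intervals $E$ and $F$.

If $\varrho$ has degree at most $n$, the kernel $(1-\varrho(x)/\varrho(y))/(x-y)$ has rank at most $n$. Hence $s_{n+1}\le\omega_ns_1$, as in Beckermann and Townsend [4]. By (Z), this gives the upper bound in (5.2).

For the lower bound, let $M_n$ be the maximum of $|\det[1/(x_i-y_j)]|$ over $E^n\times F^n$. By Cauchy's formula, adding a pair $(x,y)$ multiplies the determinant by
$$\frac{\varrho(x)}{(x-y)\varrho(y)},\qquad \varrho(z)=\prod_{i\le n}\frac{z-x_i}{z-y_i}.$$
Hence $M_{n+1}\ge c\,\omega_nM_n$, and $\log M_n\ge-\frac12\lambda_Ln^2+o(n^2)$.

In each variable, the determinant is a polynomial of degree less than $n$ divided by $n$ linear factors. The product of these factors varies by a bounded ratio on intervals of length $O(1/n)$. By Markov's inequality on such an interval, the integral of the modulus in one variable is at least $cn^{-3}$ times its maximum. Apply this to all $2n$ variables. The determinant has constant sign on ordered tuples, so testing on constant functions gives $\Pi_n(\frac12)\ge e^{-O(n\log n)}M_n$. This proves (5.2) for $b=\frac12$.

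*The general case.* For $|b|<1$, with the value at $b=0$ defined by continuity,
$$\tilde\ell_b(u+v):=\frac{2\pi\,\ell_b(u+v)}{\sin\pi b}=\int_{\mathbb R}\frac{e^{b(r+u)}}{\cosh(r+u)}\,\frac{e^{b(r-v)}}{\cosh(r-v)}\,dr.$$
This follows by substituting $\rho=e^{2r}$, $x=e^{-2u}$ and $y=e^{2v}$ in
$$\int_0^\infty\frac{\rho^b\,d\rho}{(\rho+x)(\rho+y)}=\frac{\pi}{\sin\pi b}\,\frac{y^b-x^b}{y-x}.$$
The composition formula for determinants (Karlin [17]) now gives
$$\det[\tilde\ell_b(u_i+v_j)]=\int_{r_1<\dots<r_n}e^{b\sum_i(2r_i+u_i-v_i)}\det\Big[\frac1{\cosh(r_l+u_i)}\Big]\det\Big[\frac1{\cosh(r_l-v_j)}\Big]dr.$$

By Cauchy's formula, the two determinants on the right have constant signs on ordered tuples. The modulus of the left side is therefore convex in $b$. It is also even in $b$, since $\tilde\ell_{-b}=\tilde\ell_b$. So it is nondecreasing on $(0,1)$. The kernels have constant sign, so $(2\pi/\sin\pi b)^n\,\Pi_n(b)$ is nondecreasing too.

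On the other hand,
$$\ell_{1-b}(u)=e^{-bu}-e^{-u}\ell_b(u),$$
which implies $s^L_{n+1}(\ell_{1-b})\le s_n^L(\ell_b)$. For $0<b\le\frac12$, these two facts give
$$c^{n+1}\,\Pi_{n+1}(\tfrac12)\le\Pi_{n+1}(1-b)\le C\,\Pi_n(b)\le C\,\Pi_n(\tfrac12).$$
This proves (5.2) for both $b$ and $1-b$.

Finally, monotonicity of the singular values gives $\Pi_{n+j}/\Pi_n\le s_n^j\le\Pi_n/\Pi_{n-j}$. Take $j=\lfloor\varepsilon n\rfloor$, use (5.2), and let $\varepsilon\downarrow0$. ∎

With $k_1$ as in (2.5), define
$$\kappa(u)=e^{-u/2}k(e^{-u}),\qquad \phi(u)=e^{-u/2}k_1'(e^{-u}).$$
By (2.5) and (2.6), both functions are smooth on $[0,\infty)$ and decay exponentially together with all their derivatives.

**Lemma 5.2:** *(i) For every $\delta>0$ there are a constant $C$ and real, decaying exponential polynomials $\phi_n$ of order at most $n$ such that $\|\phi-\phi_n\|_{L^2(0,\infty)}\le Ce^{-(\pi-\delta)n}$. The $\phi_n$ do not depend on $\delta$.*

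*(ii) For $L<\infty$, we have $\liminf_n n^{-1}\log s_n^L(\kappa)\ge-\lambda_L$.*

**Proof:** Let $\psi(z)=\frac2\pi\cot(\pi H)(z+\frac12)m(z)$. Since $H\ne\frac12$, both $\psi$ and $1/\psi$ are bounded and analytic on $\operatorname{Re}z>0$. The adjoint of multiplication by $\psi$ on Laplace transforms is therefore a bounded invertible operator $\Psi$ on $L^2(0,\infty)$. It satisfies $\Psi e^{-zu}=\psi(z)e^{-zu}$. By (2.5),
$$\ell_H(u)=\sum_{j\ge0}\big(e^{-z_j^-u}-e^{-z_j^+u}\big),\qquad \phi(u)=\sum_{j\ge0}\big(\psi(z_j^-)e^{-z_j^-u}-\psi(z_j^+)e^{-z_j^+u}\big).$$
After translation by any $v>0$, both series converge in $L^2$. Hence $\Gamma_\phi^L=\Psi\,\Gamma^L_{\ell_H}$, and Lemma 5.1 gives
$$n^{-1}\log s_n^L(\phi)\to-\lambda_L. \tag{5.3}$$

Recall that $s_{n+1}$ is the least norm of a restriction to a subspace of codimension $n$. Let $\varphi$ be smooth and decay exponentially with all its derivatives. Apply the Landau–Kolmogorov inequality $\|y'\|\le C_j\|y\|^{1-1/j}\|y^{(j)}\|^{1/j}$ in $L^2(0,\infty)$ to the images under $\Gamma_\varphi^L$ of unit vectors in a minimizing subspace. For each real $c$ and $\varepsilon\in(0,1)$, this gives
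$$s_n^L(\varphi'+c\varphi)\le C\,s_n^L(\varphi)^{1-\varepsilon}. \tag{5.4}$$

For (i), let $\chi=\phi-\phi'$ and let $\chi_n$ be its approximant from (AAK). The operator $\Gamma^\infty_\chi$ maps $e^{-v}$ to $\phi$. Let $\phi_n$ be the image of $e^{-v}$ under $\Gamma_{\chi_n}^\infty$. It has order at most $n$, and $\|\phi-\phi_n\|\le s_{n+1}^\infty(\chi)$. Now use (5.1), (5.3) and (5.4).

For (ii), fix an integer $j\ge1$. Remove finitely many terms, say $j_1$, from the series for $\phi$, so that the remainder is $O(e^{-(j+1)u})$. Removing or restoring them is a perturbation of rank at most $j_1$. Apply Hölder's inequality
$$\|y\|\le\|e^{-u}y\|^{j/(j+1)}\,\|e^{ju}y\|^{1/(j+1)}$$
to images under the remaining operator. Multiplication by $e^v$ is bounded on $L^2(0,L)$, so we obtain
$$s^L_{n+2j_1}(\phi)\le C\,s_n^L(e^{-u}\phi)^{j/(j+1)}.$$
Moreover $e^{-u}\phi=-\kappa_1'-\frac12\kappa_1$, where $\kappa_1=\kappa-c_0e^{-Hu}$. The operators for $\kappa_1$ and $\kappa$ differ by rank one. Combine these facts with (5.3) and (5.4), and then let $j\to\infty$ and $\varepsilon\downarrow0$. ∎

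Let $\mathcal M_n^T$ be the set of laws on $[0,T]$ of all the linear models
$$dY_t=\Big(\tilde g(t)-\beta\int_0^t\tilde k(t,s)\,dY_s\Big)dt+dW_t,\qquad Y_0=0, \tag{5.5}$$
where $\tilde g$ and $\tilde k$ are square integrable and $\tilde k$ has the $n$-term form (3.4). The coefficients may depend on $T$ and $\theta$. Define the least relative entropy
$$\mathcal E_n(T)=\inf_{\tilde P\in\mathcal M_n^T}E_\theta\log\frac{dP_\theta^T}{d\tilde P}.$$

**Theorem 5.3:** *Let $G=\zeta^H$ with $H\ne\frac12$, let $\beta>0$, and let $\alpha$ and $x_0$ be real. For every $\delta>0$ there are constants $c,C>0$ such that*
$$c\,e^{-(2\pi+\delta)n}\log T\le\mathcal E_n(T)\le C\,e^{-(2\pi-\delta)n}\log T,\qquad n\ge2,\quad T\ge2. \tag{5.6}$$
*The upper bound is achieved with $\tilde g=\alpha_0g$ and a kernel $\tilde k(s/t)$ depending only on $H$ and $n$. Consequently, for every fixed $\varepsilon>0$,*
$$\min\{n:\mathcal E_n(T)\le\varepsilon\}\sim\frac1{2\pi}\log\log T\qquad\text{as }T\to\infty. \tag{5.7}$$

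**Proof:** By Girsanov's formula, the relative entropy for the model (5.5) is
$$\frac12\int_0^TE_\theta\Big(\alpha_0g(t)-\tilde g(t)-\beta\int_0^t(k-\tilde k)(t,s)\,dY_s\Big)^2dt. \tag{5.8}$$

*Lower bound.* Keep only the variance in (5.8). By (3.2), the result is
$$\tfrac12\beta^2\,\|(K-\tilde K)(I+\beta K)^{-1}\|_{HS}^2,$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. By (5.1), we can fix $L<\infty$ with $2\lambda_L<2\pi+\delta$. Put $M=e^L$, and consider the disjoint intervals $(\tau,M\tau)$ with
$$\tau=TM^{-j},\qquad 1\le j\le\lceil L^{-1}\log T\rceil.$$
Each such $\tau$ is at least $1/M$. Let
$$S_\tau=1_{(\tau,M\tau)}(K-\tilde K)(I+\beta K)^{-1}.$$
Since $K$ and $\tilde K$ are Volterra operators, we may regard $S_\tau$ as acting on $L^2(0,M\tau)$. On this space $\|K\|\le M\tau\|k\|_{L^2(0,1)}$. Furthermore,
$$S_\tau(I+\beta K)1_{(0,\tau)}=1_{(\tau,M\tau)}(K-\tilde K)1_{(0,\tau)}.$$

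The block of $\tilde K$ on the right has rank at most $n$. Under $s=\tau e^{-u}$ and $t=\tau e^v$, the block of $K$ becomes the kernel $\tau e^v\kappa(u+v)$. Therefore
$$\|S_\tau\|\ge\frac{\tau\,s_{n+1}^L(\kappa)}{1+\beta M\tau\|k\|_{L^2(0,1)}}\ge c\,s^L_{n+1}(\kappa),$$
with $c$ independent of $\tau$, $n$ and $T$. Sum the squares over the intervals and apply Lemma 5.2(ii). This proves the lower bound, in fact for every $n\ge0$.

*Upper bound.* Put
$$\tilde k(x)=c_0x^{H-\frac12}+c_1x+\int_0^xy^{-1/2}\phi_{n-2}(-\log y)\,dy,$$
where $c_1$ is chosen so that $\tilde k(1)=k(1)$. Then $\tilde k(e^{-u})$ is an exponential polynomial of order at most $n$, so $\tilde k(s/t)$ has the form (3.4). The error $\epsilon=k-\tilde k$ vanishes at $0$ and at $1$. The Cauchy–Schwarz inequality gives $|c_1|\le\|\phi-\phi_{n-2}\|$, and hence
$$\|\epsilon'\|_{L^2(0,1)}\le2\|\phi-\phi_{n-2}\|. \tag{5.9}$$

We claim that there is $q\in L^2(0,1)$ such that
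$$\epsilon=K^*q,\qquad\|q\|\le C\|\epsilon'\|,\qquad\langle q,g\rangle=0. \tag{5.10}$$
By Hardy's inequality, $\hat\epsilon(z-1)$, which is the transform of $\epsilon(x)/x$, belongs to $\mathbb H^2$. So does $(z-\frac12)\hat\epsilon(z-1)$, which is the transform of $-\epsilon'$. Both norms are at most $2\|\epsilon'\|$. By (2.4), the function $1/m(z-1)$ is analytic and $O(1+|z|)$ on $\operatorname{Re}z\ge0$, and it vanishes at $z=1-H$.

We may therefore define $q$ by $\hat q(z)=\hat\epsilon(z-1)/m(z-1)$, with the required bound on its norm. Then $\widehat{K^*q}(z)=m(z)\hat q(z+1)=\hat\epsilon(z)$. Also $\langle q,g\rangle$ is a multiple of $\hat q(1-H)=0$. This proves (5.10).

Since $\beta>0$, the operator $V(I+\beta V)^{-1}$, which is convolution with $e^{-\beta t}$, has norm at most $1/\beta$. Also $(I+\beta V)^{-1}g(t)=O(t^{-H-1/2})$ at infinity, so this function lies in $L^2(0,\infty)$. By Theorem 2.2(iii), uniformly in $T$,
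$$\|K(I+\beta K)^{-1}\|\le C,\qquad\|(I+\beta K)^{-1}g\|_{L^2(0,T)}\le C. \tag{5.11}$$

Let $q_t(s)=t^{-1}q(s/t)1_{(0,t)}(s)$. By scaling, $K^*q_t(s)=\epsilon(s/t)1_{(0,t)}(s)$ and $\langle q_t,g\rangle=0$. Use (3.2) together with the identity $\beta K(I+\beta K)^{-1}g=g-(I+\beta K)^{-1}g$. By (5.11),
$$E_\theta\Big(\int_0^t\epsilon(s/t)\,dY_s\Big)^2=\|(I+\beta K^*)^{-1}K^*q_t\|^2+\frac{\alpha_0^2}{\beta^2}\big\langle q_t,(I+\beta K)^{-1}g\big\rangle^2\le\frac{C\|\epsilon'\|^2}{t}.$$
For $t\le1$, formula (3.2) directly bounds the same expectation by $C\|\epsilon'\|^2$. So (5.8), with $\tilde g=\alpha_0g$, is at most $C\|\epsilon'\|^2(1+\log T)$. By (5.9) and Lemma 5.2(i), this proves the upper bound in (5.6). Since $\delta$ is arbitrary, (5.7) follows. ∎

**Remarks:** The constant in the upper bound is uniform for $\theta$ in compact subsets of $\mathbb R\times(0,\infty)$. Fix $\delta>0$ and take $n\ge(\frac1{2\pi}+\delta)\log\log T$. By Pinsker's inequality, the total variation distance between the sub-fractional model and the $n$-state model constructed above tends to zero, uniformly on such sets. The method of Riccati equations applies to the latter model. The lower bound concerns the whole law of $Y$. It does not assert that an estimator which is only asymptotically efficient requires as many states.
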